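# When Is It Safe to Freeze Adam? A Sharp Worker Threshold for Adam-Preconditioned Momentum SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

APMSqueeze, later known as 1-bit Adam, warms up with Adam, freezes the second moment, and continues with compressed momentum SGD. Its analysis assumes that the learning rate suits the frozen preconditioner, although the preconditioner is itself a random outcome of training at that learning rate. We study the probability that the frozen method is stable on a noisy quadratic with $n$ workers. The threshold is $n\asymp(1-\beta_2)^{-1/2}$. For every positive definite Hessian, learning rate and momentum, the failure probability vanishes below this scale and does not vanish at it. For diagonal problems we find the exact limiting probability from a Gaussian limit law for Adam's distance to the edge of stability. We also show that a vanishingly small cut in the learning rate restores stability far beyond the threshold.

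## 1 Introduction

Error-compensated compression relies on the update being linear in the gradient, and Adam's update is not. APMSqueeze (Tang et al., 2020) restores linearity by freezing Adam's second moment $v$ after a warm-up. Its theory treats the frozen vector as given, and then chooses a learning rate that is small relative to it. Its experiments instead carry the warm-up learning rate schedule across the freeze.

The difference matters, because Adam uses $v$ to keep itself stable. When its steps are too long, the gradients grow, $v$ grows, and the steps shorten. Freezing removes this feedback, so a freeze made while the steps are slightly too long is never corrected. This leads to our question: *how likely is Adam to hand over a stable preconditioner, and how does this depend on the number of workers?*

Adding workers turns out to be harmful. Gradient noise holds Adam at a distance of order $1/n$ from the stability boundary, while the distance fluctuates on the scale $\sqrt{1-\beta_2}$. Freezing stops being reliable when these two scales meet.

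**(Contributions)**

- For every Hessian, the frozen method is unstable with probability $O\big((n\sqrt{1-\beta_2})^{1/2}\big)$. No condition on the learning rate is needed.
- For every Hessian, this range of $n$ is sharp. When $n\sqrt{1-\beta_2}$ tends to a positive constant, Adam lies within $O(\sqrt{1-\beta_2})$ of the boundary in probability, and is on the unstable side with probability bounded away from zero.
- For diagonal problems we obtain the exact limit law. It yields a learning rate correction that uses neither the curvature nor the noise level.

**Problem Setting.** We minimize $f(x)=\frac12x^\top Hx$ over $\mathbb R^d$ with $n$ workers. The average of their stochastic gradients is $g_t=Hx_t+\xi_t$.

**Notations and definitions.**

- $\beta=\beta_1\in[0,1)$, $\ \varepsilon=1-\beta_2$, $\ \kappa=\frac{1-\beta}{1+\beta}$ and $\nu=n\sqrt\varepsilon$.
- $\gamma>0$ is the learning rate, $A=\gamma\kappa H/2$, and $\lambda=\lambda_{\min}(A)$.
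- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $|z|_*^2=z^\top A^{-1}z$.
- $S_-\succeq0$ is the negative part of a symmetric matrix $S$, and $y_+=\max(y,0)$.
- Squares and square roots of vectors are entrywise. $\Phi$ is the standard normal distribution function.
- $c,C$ are positive constants that depend only on $H,\gamma,\beta$ and the noise covariance of one worker, unless stated otherwise.

## 2 Related Work

**Frozen preconditioners:** Freezing appears in APMSqueeze, 1-bit Adam (Tang et al., 2021) and 0/1 Adam (Lu et al., 2022). Their guarantees impose a step size condition and do not describe the law of the frozen vector. Meterez et al. (2026) freeze Adam's second moment in quadratic models and measure experimentally how often training diverges.

**Edge of stability:** Cohen et al. (2022) identified the stability threshold of frozen Adam. They observed that full-batch Adam hovers at it, while minibatch Adam tends to stay below it. Central flows (Cohen et al., 2025) and rod flows (Regis and Chewi, 2026) model this behavior, and Fong and Yang (2026) prove oscillation results for it. Damian et al. (2023) derived a planar oscillator for gradient descent. Liao et al. (2026) added noise to it and obtained a mean sharpness gap for SGD, which is the closest precedent for our shift of order $1/n$.

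A mean gap does not determine on which side of the threshold a snapshot lies. To our knowledge, the worker threshold and the limit law for discrete Adam proved here are new.

**Thermostats:** Our limiting diffusion is the adaptive Langevin thermostat of Jones and Leimkuhler (2011) and Ding et al. (2014), whose Gaussian invariant law is known. The main work here is to control Adam's long-run law at scale $\sqrt\varepsilon$, despite its excursions into the unstable region.

## 3 The Algorithm and Its Stability

### 3.1 Adam Warm-up

From any $x_1$, with $m_0=v_0=0$, the warm-up runs
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t=(1-\varepsilon)v_{t-1}+\varepsilon g_t^2,\qquad x_{t+1}=x_t-\gamma P_t^{-1}m_t,$$
where $p_t=\sqrt{v_t}$ and $P_t=\operatorname{diag}(p_t)$. We use no bias correction and no offset in the denominator.

### 3.2 Frozen Stage

At time $T_w$ the matrix $P=P_{T_w}$ is frozen. Tang et al. (2020) show that the later iterations take the form
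$$m_t=\beta m_{t-1}+(1-\beta)g_t+\bar\delta_{t-1}-\bar\delta_t,\qquad x_{t+1}=x_t-\gamma P^{-1}m_t,$$
where $\bar\delta_t$ is the total compression error. Stability is governed by
$$a=\lambda_{\max}(P^{-1}A).$$

### 3.3 Long Warm-ups

Draw $T_w$ uniformly from $\{1,\dots,T\}$. A *warm-up law* is any weak limit point, as $T\to\infty$, of the law of $(x_{T_w+1},m_{T_w},v_{T_w})$. Lemma 1 shows that these laws are tight. Our theorems hold for every warm-up law, so $\mathbb P(a>1)$ measures the long-run fraction of bad times to freeze.

## 4 Theoretical Analysis

The following assumption is in force throughout.

**Assumption 1.** $H\succ0$, and the $\xi_t$ are independent $N(0,\Sigma/n)$ vectors with $\Sigma\succ0$. Also $\varepsilon\le\varepsilon_0$ for a sufficiently small constant $\varepsilon_0$.

We first record that bounded compression errors do not move the classical heavy-ball threshold.

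**Proposition 1.** *Suppose $|\bar\delta_t|$ is bounded by a deterministic constant, as it is without compression. Condition on the warm-up. If $a<1$, then $\sup_t\mathbb E|x_t|^2<\infty$. If $a>1$, then $\limsup_t|x_t|^{1/t}>1$ almost surely.*

**Theorem 1.** *For all $n\ge1$ and $2\le K\le\varepsilon^{-1/2}$,*
$$\mathbb P(a\ge1)\le C\sqrt\nu,\qquad \mathbb P\big(a\ge1+K\sqrt\varepsilon\big)\le C\Big(\frac{\nu\log^2K}{K^3}\Big)^{1/4}.$$

In the remaining statements $\varepsilon\to0$, the number $n$ depends on $\varepsilon$, and $H,\Sigma,\gamma,\beta$ are fixed.

**Theorem 2.** *If $\nu\to\nu_0\in(0,\infty)$, then $(a-1)/\sqrt\varepsilon$ is tight and $\liminf\mathbb P(a>1)>0$.*

**Theorem 3.** *Let $H$ and $\Sigma$ be diagonal.*

*(i) Suppose $\nu\to\nu_0\in(0,\infty)$, and put*
$$b_i=\frac{8\,\Sigma_{ii}}{\nu_0\,\kappa^3\gamma^2H_{ii}^2}.$$
*The variables $(1-A_{ii}/p_i)/\sqrt\varepsilon$ converge jointly in law to independent $N(b_i/2,\kappa/4)$ variables. Hence, for every real $K$,*
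$$\mathbb P\big(a<1+K\sqrt\varepsilon\big)\longrightarrow\prod_{i=1}^d\Phi\Big(\frac{b_i+2K}{\sqrt\kappa}\Big).$$

*(ii) If $\nu\to\infty$ and $\log n=O(\log(1/\varepsilon))$, then $\liminf\mathbb P(a>1)>0$.*

**Corollary 1.** *Suppose that $\nu$ is bounded, or that $H,\Sigma$ are diagonal and $\log n=O(\log(1/\varepsilon))$. Then $\mathbb P(a<1)\to1$ if and only if $n\sqrt{1-\beta_2}\to0$.*

**Corollary 2.** *Divide the learning rate by $1+\omega$ at the freeze.*

*(i) If $n\le\varepsilon^{-2+r}$ for some $r\in(0,1)$, then $\omega=\varepsilon^{r/4}$ gives stability with probability tending to one, for every $H$.*

*(ii) In the setting of Theorem 3(i), $\omega=\sqrt{\kappa\varepsilon\log(d/\alpha)/2}$ makes the limiting failure probability at most $\alpha\in(0,1)$.*

These results have three consequences.

- **(Number of workers)** As $\nu_0$ grows, the limiting probability of a stable freeze in Theorem 3 falls from $1$ to $2^{-d}$.
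- **(Comparison to the original analysis)** The bound of Tang et al. (2020) is informative only if $\gamma\|H\|/\min_ip_i<1$, reading their $v_{\min}$ as $\min_ip_i$ as their proof does. This forces $a<\kappa/2$. At the critical scale the condition therefore fails with probability tending to one.
- **(Cost of the correction)** For $\beta_1=0.9$ and $\beta_2=0.999$, the standard deviation $\sqrt{\kappa\varepsilon}/2$ given by the limit law is about $0.0036$.

## 5 Conclusions

Freezing Adam at an unchanged learning rate is reliable when $n\ll(1-\beta_2)^{-1/2}$, and ceases to be reliable at that scale.

The results concern quadratics with Gaussian noise in fixed dimension. For non-diagonal $H$, the lower bound is proved at the critical scale and not above it. A compressor whose errors are not uniformly bounded may shift the threshold in Proposition 1. Theorems 1–3 concern only the warm-up and do not depend on the compressor.

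## 6 Broader Impact

A freezing recipe validated on a small cluster can fail on a larger one solely because the gradients are more accurate. Corollary 2 suggests a cheap precaution, which we have not tested on neural networks.

# Supplementary

## 7 The Updating Form and Proof of Proposition 1

Put $h_t=Hx_t$, $u_t=m_t/\kappa$, $w_t=P_t^{-1}u_t$ and $Y_t=(h_{t+1},u_t)$. For any vector $p$, write $p'=\sqrt{1-\varepsilon}\,p$. The warm-up becomes
$$u_t=\beta u_{t-1}+(1+\beta)(h_t+\xi_t),\qquad h_{t+1}=h_t-2Aw_t,\tag{1}$$
$$p_{t,i}-p'_{t-1,i}=\frac{\varepsilon g_{t,i}^2}{p_{t,i}+p'_{t-1,i}}\ge0.\tag{2}$$
The pair $(Y_t,p_t)$ is a Feller chain on $\mathbb R^{2d}\times(0,\infty)^d$. Let $\mathcal F_t$ be the history through step $t$.

**Lemma 1.** *The laws in Section 3.3 are tight. Every warm-up law is invariant, and its stationary chain satisfies*
$$\mathbb E|P_t^{-1}g_t|^2+\mathbb E|w_t|^2+\mathbb E\operatorname{tr}P_t\le C,$$
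$$\mathbb E\big[|Y_t|^2\,1\{\operatorname{tr}P_t\le L\}\big]\le CL^2\qquad(L\ge1).$$

*Proof.* In each coordinate, the usual logarithmic bound (see Défossez et al., 2022) and $p_t\ge p'_{t-1}$ give
$$\frac{\varepsilon g_t^2}{v_t}=1-\frac{(1-\varepsilon)v_{t-1}}{v_t}\le\log\frac{v_t}{v_{t-1}}+2\varepsilon,\qquad |w_t|\le\frac{1+\beta}2|w_{t-1}|+\frac{2|g_t|}{p_t}.$$
Since $g_t^2/v_t\le1/\varepsilon$, the $w_t$ are bounded for fixed $\varepsilon$, and $h_t$ grows at most linearly. Thus $\mathbb E\log v_T\le O(\log T)$, while $\mathbb E\log v_1>-\infty$. So the time averages of $\mathbb E|P_t^{-1}g_t|^2$ and $\mathbb E|w_t|^2$ have limit superior at most $C$.

The same holds for $\mathbb E\,g_t^\top w_t$, because
$$|h_{t+1}|_*^2-|h_t|_*^2=-4(g_t-\xi_t)^\top w_t+4w_t^\top Aw_t.$$
In each coordinate,
$$2(1+\beta)g_tu_t=(1+\beta)^2g_t^2+u_t^2-\beta^2u_{t-1}^2.$$
Divide by $p_t$ and sum over $t$. The last two terms have a nonnegative total, since $\beta^2/p_t\le1/p_{t-1}$ and $u_0=0$. By (2),
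$$\sum_t \frac{g_t^2}{p_t}\ge\sum_t\frac{p_t-p'_{t-1}}\varepsilon\ge\frac12\sum_tp_t.$$
This bounds the time average of $\mathbb E\operatorname{tr}P_t$.

Tightness of $Y_t$ follows from $u_t=P_tw_t$ and $h_{t+1}=g_t-\xi_t-2Aw_t$. No mass escapes to $p_i=0$, because $v_t\ge\varepsilon g_t^2$ and $g_t$ is conditionally Gaussian with a fixed nonsingular covariance. Limit points are invariant by the Feller property, and inherit the first bound by Fatou's lemma. The second bound follows from the same two formulas for $u_t$ and $h_{t+1}$. ∎

**Lemma 2.** *Suppose $Aq=aP_0q$ with $|q|=1$ and $a\ge1$. There are $\rho\ge a$ and $\theta\in[0,1]$, depending only on $a$ and $\beta$, such that $s_t=q^\top(h_t+\theta u_{t-1})$ satisfies*
$$s_{t+1}=-\rho s_t-(1+\rho)q^\top\xi_t+2r_t,\qquad r_t=(Aq)^\top(P_0^{-1}P_t-I)w_t.$$

*Proof.* Let $\rho\ge1$ solve $(1+\rho)(1+\beta/\rho)=2a(1+\beta)$. The left side equals $2(1+\beta)$ at $\rho=1$ and has derivative in $(0,1]$, so $\rho\ge a$. Put $\theta=\frac{\beta(1+\rho)}{(1+\beta)\rho}$, so that $2a-\theta=\frac{1+\rho}{1+\beta}$. Since $q^\top Aw_t=a\,q^\top u_t-r_t$,
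$$s_{t+1}=q^\top h_t-(2a-\theta)q^\top u_t+2r_t.$$
Now substitute $u_t$ from (1). ∎

**Proof of Proposition 1.** An eigenvalue $\mu$ of $P^{-1}A$ contributes the characteristic polynomial $X^2-(1+\beta)(1-2\mu)X+\beta$. Its roots lie inside the unit circle when $0<\mu<1$. This proves the first claim.

If $a>1$, restart time at the freeze. The recursion of Lemma 2 holds with $2r_t$ replaced by a bounded compression term. Hence $s_\infty=\lim_t(-\rho)^{-t}s_{t+1}$ exists almost surely. Given $\mathcal F_t$, the variable $(-\rho)^ts_\infty$ is the sum of $s_{t+1}$, a Gaussian of fixed positive variance, and a uniformly bounded term. So $\mathbb P(s_\infty\ne0\mid\mathcal F_t)$ has a positive lower bound independent of $t$.

Lévy's zero–one law gives $s_\infty\ne0$ almost surely. Since $s_t$ is a fixed linear function of $(x_t,x_{t-1})$, the second claim follows. ∎

From now on the chain is stationary under a warm-up law.

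## 8 Proof of Theorem 1

Noise accumulates in an unstable mode, while Lemma 1 limits both the size of that mode and the speed at which $P_t$ can react.

Fix $\omega\in[0,1]$ and an integer $N\ge1$. On the event $\{a\ge1+\omega\}$ at time $0$, choose $q$ measurably and apply Lemma 2:
$$s_1-G=(-\rho)^{-N}s_{N+1}-2\sum_{t=1}^N(-\rho)^{-t}r_t,\qquad G=(1+\rho)\sum_{t=1}^N(-\rho)^{-t}q^\top\xi_t.$$
Given $\mathcal F_0$, the variable $G$ is Gaussian with some variance $\varsigma^2$. For $t\le N$, the AM–GM inequality gives
$$\rho^{2t}\varsigma^2\ge\frac cn\sum_{j=0}^{t-1}\rho^{2j}\ge\frac c{\ell_t^2},\qquad\text{where }\ \ell_t^2=\frac{n(1+\omega)^{1-t}}t.$$
With conditional probability at least $1/2$ we have $|s_1-G|\ge\varsigma/2$. In that case
$$\sum_{t=1}^N\ell_t|r_t|+\ell_N|s_{N+1}|\ge c.\tag{3}$$

Let $D=\varepsilon\sum_{t=1}^{N+1}(1+|P_t^{-1}g_t|^2)$, so that $\mathbb ED\le C\varepsilon N$. In each coordinate and for $t\le N+1$,
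$$\frac{v_t}{v_0}\ge1-D,\qquad\frac{v_0}{v_t}\ge\prod_{j=1}^t\Big(1-\frac{\varepsilon g_j^2}{v_j}\Big)\ge1-D.$$
So $D\le1/2$ implies $\|P_0^{-1}P_t-I\|\le D$. Then $|r_t|\le CD|w_t|$ and $|P_tq|\le2|P_0q|\le2\|A\|$. Writing $h_{N+1}=g_{N+1}-\xi_{N+1}$, we also get
$$|s_{N+1}|\le C\big(|P_{N+1}^{-1}g_{N+1}|+|\xi_{N+1}|+|w_N|\big),$$
and the right side has second moment at most $C$.

Apply Markov's inequality to $\sqrt D$, to $(D\sum_t\ell_t|w_t|)^{1/2}$, and to the square of this last bound. With Cauchy–Schwarz and $\ell_1\ge1$, inequality (3) yields
$$\mathbb P(a\ge1+\omega)\le C\Big(\varepsilon N\sum_{t=1}^N\ell_t\Big)^{1/2}+C\ell_N^2.\tag{4}$$

For the first claim we may assume $\nu\le1$. Take $\omega=0$ and $N=\lceil n/\sqrt\nu\rceil$. Then $\sum_t\ell_t\le2\sqrt{nN}$, and (4) is at most $C(\nu^{5/8}+\nu^{1/2})$.

For the second claim take $\omega=K\sqrt\varepsilon$ and $N=\lceil8\omega^{-1}\log K\rceil$. Then $\sum_t\ell_t\le C\sqrt{n/\omega}$ and $\ell_N^2\le C\nu K^{-3}$. So (4) is at most $C(\nu K^{-3}\log^2K)^{1/4}+C\nu K^{-3}$. The first term absorbs the second whenever the claim is nontrivial. ∎

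## 9 Proof of Theorem 2

For $P=\operatorname{diag}(p)$, define
$$S(p)=P-A,\qquad y(p)=\lambda_{\min}(S),\qquad\psi(p)=\operatorname{tr}S_-^2.$$
Note that $a>1$ if and only if $y<0$. From $P\succeq A/a$ we get
$$\sqrt\psi\le C(a-1)_+,\qquad y_+\ge\lambda(1-a)_+.\tag{5}$$
The function $\psi$ is the squared Frobenius distance from $S$ to the positive semidefinite cone. It is therefore convex, with
$$\partial_i\psi=-2(S_-)_{ii}\le0,\qquad\sqrt{\psi(p')}\le\sqrt{\psi(p)}+C\varepsilon.\tag{6}$$
The last bound uses $S(p')=\sqrt{1-\varepsilon}\,S(p)-(1-\sqrt{1-\varepsilon})A$.

In this section $c,C$ may also depend on a parameter $L\ge1$, and $\varepsilon$ is small depending on $L$. Constants written $C_0$ do not depend on $L$.

### 9.1 An energy that decreases when $p$ increases

Put $e_t=h_t+u_{t-1}$ and $z_t=e_t-\kappa u_{t-1}$. These form linear coordinates for $Y_{t-1}$. With
$$j_t=u_t-h_t=\beta e_t+(1+\beta)\xi_t$$
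and $S_t=S(p_t)$, equation (1) gives
$$\begin{aligned}e_{t+1}&=-j_t+2S_tw_t,&z_{t+1}&=-(z_t+2\xi_t)+2S_tw_t,\\ \kappa u_t&=z_t+2\xi_t-j_t,&u_t&=g_t+\beta(e_t+\xi_t).\end{aligned}\tag{7}$$

**Lemma 3.** *There are $\eta\in(0,\lambda/4]$, a bounded function $\chi(p)\ge0$, and a function $\mathcal E(Y,p)$ with the following properties. Call $p$ admissible if $y(p)\ge-2\eta$.*

*(a) $0\le\mathcal E\le C\chi|Y|^2$. Moreover $\chi\ge c$ if $\operatorname{tr}P\le2L^2$, and $\chi=0$ if $\operatorname{tr}P\ge3L^2$.*

*(b) If $p'$ is admissible, then $\mathcal E(Y,p')-\mathcal E(Y,p)\le C\varepsilon|Y|^2\,1\{\operatorname{tr}P\le6L^2\}$.*

*(c) If $p'_{t-1}$ is admissible, then for every value of $\xi_t$,*
$$\begin{aligned}\mathcal E(Y_t,p_t)-\mathcal E(Y_{t-1},p'_{t-1})\le{}&\chi(p'_{t-1})\big(4z_t^\top A^{-1}\xi_t-\tfrac14|e_t|_*^2\big)+C|\xi_t|^2\\&+\chi(p_t)\Big(C\sum_i(S_t)_{-,ii}\,g_{t,i}^2-c\,y(p_t)_+|g_t|^2\Big).\end{aligned}$$

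*Proof.* The admissible set is convex and is preserved by increasing $p$. On it, $P\succeq\lambda I/2$. Let $\mathcal D$ be its intersection with $\{\operatorname{tr}P\le3L^2\}$.

For $Y=(h,u)$, with $e=h+u$ and $z=e-\kappa u$, define
$$J(Y)=|z|_*^2-|e|_*^2,\qquad W_p(Y)=h^\top(A^{-1}-P^{-1})h+e^\top P^{-1}e.$$
Expanding with (1) and (7) gives the identities
$$J(Y_t)-J(Y_{t-1})=4z_t^\top A^{-1}\xi_t+4|\xi_t|_*^2+|e_t|_*^2-|j_t|_*^2-4\kappa\big(w_t^\top S_tw_t+|S_tw_t|_*^2\big),$$
$$W_{p_t}(Y_t)-W_{p_t}(Y_{t-1})=j_t^\top P_t^{-1}j_t-e_t^\top P_t^{-1}e_t.$$
By convexity, the second difference is at most $-(1-\beta)e_t^\top P_t^{-1}e_t+C|\xi_t|^2$.

Choose $M$ with $\frac{M(1-\beta)}{3L^2}I\succeq4A^{-1}$, and put $Q_p=J+MW_p$. We have
$$A^{-1}-P^{-1}=P^{-1}(S+SA^{-1}S)P^{-1}\succeq-C\eta I.$$
So for small $\eta$, $Q_p\ge\frac12(|z|_*^2+|e|_*^2)$ on $\mathcal D$.

Next, dropping the time index,
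$$-w^\top Sw\le-y_+|w|^2+d\sum_i(S_-)_{ii}w_i^2.$$
On $\mathcal D$, the last identity in (7) gives
$$w_i^2\le C(g_i^2+|e|^2+|\xi|^2),\qquad|g|^2\le C(|w|^2+|e|^2+|\xi|^2).$$
Also $\operatorname{tr}S_-\le2d\eta$ and $y_+\le3L^2$. Taking $\eta$ and $c$ small, we obtain for $p_t\in\mathcal D$
$$Q_{p_t}(Y_t)-Q_{p_t}(Y_{t-1})\le4z^\top A^{-1}\xi-|e|_*^2+C|\xi|^2+C\sum_i(S_-)_{ii}g_i^2-cy_+|g|^2.\tag{8}$$

On $\mathcal D$ we have $|\partial_{p_i}Q_p|\le M'Q_p$ for a constant $M'$. Define
$$\chi(p)=e^{-2M'\operatorname{tr}P}(3L^2-\operatorname{tr}P)_+.$$
Set $\mathcal E=\chi Q_p$ for admissible $p$, and $\mathcal E=0$ otherwise. Then (a) holds. So does (b), because $\mathcal E(Y,\cdot)$ is $C|Y|^2$-Lipschitz on the admissible set.

By the choice of $M'$, the product $\sqrt\chi\,Q_p$ is nonincreasing in each $p_i$ on the admissible set. Write $\chi=\chi(p_t)$ and $\chi'=\chi(p'_{t-1})\ge\chi$. Since $\sqrt{\chi\chi'}\le(\chi+\chi')/2$,
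$$\chi Q_{p_t}(Y_{t-1})\le\chi'Q_{p'_{t-1}}(Y_{t-1})-\tfrac14(\chi'-\chi)\big(|z|_*^2+|e|_*^2\big).$$
Add $\chi$ times (8), and use
$$4(\chi-\chi')z^\top A^{-1}\xi\le\tfrac14(\chi'-\chi)|z|_*^2+C|\xi|^2.$$
This proves (c). ∎

### 9.2 Tightness

The next lemma says that Adam spends time far on the stable side only if it also spends time far on the unstable side.

**Lemma 4.** *For all $K\ge1$,*
$$\mathbb P\big(y\ge CK\sqrt\varepsilon\big)\le\frac{C_0}L+C\left(\frac{1+1/\nu}K+\mathbb E\min\Big\{1,\frac{\sqrt\psi}{K\sqrt\varepsilon}\Big\}\right).$$

*Proof.* Define
$$\Gamma(p)=\min\{y_+,\ (2L-\operatorname{tr}P/L)_+\},\qquad U(Y,p)=\varepsilon\mathcal E(Y,p)+C_1\psi(p)+c_1\Gamma(p)^2.$$
We split one step into the decay $p_0\to p_0'$ and the remaining update.

*The update.* Suppose $p'_0$ is admissible. By (2) and (6), $\psi(p_1)\le\psi(p_0')$. If $\chi(p_1)>0$, convexity improves this to
$$\psi(p_1)\le\psi(p_0')-c\varepsilon\sum_i(S_1)_{-,ii}\,g_{1,i}^2.$$
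The function $\Gamma$ is Lipschitz, and $\Gamma(p_1)>0$ implies $\chi(p_1)\ge c$. So (2) also gives
$$\Gamma(p_1)^2-\Gamma(p_0')^2\le C\varepsilon\chi(p_1)\,y(p_1)_+|g_1|^2.$$
Choose $C_1\ge1$ large and $c_1\le1$ small, with $2c_1L^2<\eta^2$. The term in Lemma 3(c) that is linear in $\xi_1$ has conditional mean zero, so
$$\mathbb E[U(Y_1,p_1)\mid\mathcal F_0]\le U(Y_0,p_0')+C\varepsilon/n=:U'.$$

Let $F(x)=\min\{\sqrt{x+K^2\varepsilon},\eta\}$. By Jensen's inequality, $\mathbb E[F(U(Y_1,p_1))\mid\mathcal F_0]\le F(U')$. This also holds when $p_0'$ is not admissible, since then $F(U')=\eta$. Writing $U=U(Y_0,p_0)$, stationarity gives
$$\mathbb E[F(U')-F(U)]\ge0.\tag{9}$$

*The decay.* Drop the index $0$ and put $R=\sqrt{U+K^2\varepsilon}$. If $R\ge\eta$, the integrand in (9) is nonpositive. Otherwise $p'$ is admissible by (6), and we bound the change in $R$ one term at a time.

First replace $\Gamma(p)$ by $\Gamma(p')$. Since $\Gamma(p')\le\Gamma(p)+\varepsilon\operatorname{tr}P/L$, this raises $R$ by at most $\sqrt{c_1}\,\varepsilon\operatorname{tr}P/L$. We can do better on the event
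$$\mathcal G=\{\operatorname{tr}P\le L,\ \ c_1y_+^2\ge\varepsilon\mathcal E+K^2\varepsilon\}.$$
There $\psi=0$, $\Gamma(p)=y$, $\Gamma(p')\le y-\varepsilon\lambda/2$ and $R\le\sqrt{2c_1}\,y<\eta$. So on $\mathcal G$ the replacement lowers $R$ by at least $\sqrt{c_1}\,\varepsilon\lambda/6$.

By Lemma 3(b) and (6), the remaining changes raise $R$ by at most
$$C\varepsilon\,\frac{\varepsilon|Y|^2\,1\{\operatorname{tr}P\le6L^2\}+1/n+\sqrt\psi+\varepsilon}{\sqrt{\psi+K^2\varepsilon}}.$$
Insert these estimates in (9), divide by $\sqrt{c_1}\,\varepsilon$, and use Lemma 1. This bounds $\mathbb P(\mathcal G)$ by the right side of the lemma.

Finally, $y\ge K\sqrt{2\varepsilon/c_1}$ implies $\mathcal G$, or $\operatorname{tr}P>L$, or $\mathcal E>K^2$. The last two events have probabilities at most $C_0/L$ and $C/K^2$. ∎

Now let $\nu\to\nu_0$. By Theorem 1 and (5), both $(a-1)_+/\sqrt\varepsilon$ and $\sqrt{\psi/\varepsilon}$ are tight. In Lemma 4, take $L$ large and then $K$ large. This shows that $y_+/\sqrt\varepsilon$ is tight. By (5), so is $(a-1)/\sqrt\varepsilon$.

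### 9.3 Positive probability of instability

By tightness and Lemma 1, there is $K$ such that, with probability at least $1/2$,
$$|y(p_0)|\le K\sqrt\varepsilon,\qquad\operatorname{tr}P_0\le K,\qquad|Y_0|\le K.$$
Condition on such a state. Put $N=\lceil\tau/\sqrt\varepsilon\rceil$ and
$$\mathcal A=\Big\{\sum_{t=1}^N|g_t|^2\le\varepsilon^{-1/2}\Big\}.$$
On $\mathcal A$ we have $v_{N,i}\le(1-\varepsilon)^Nv_{0,i}+\sqrt\varepsilon$. Since $p_{0,i}\ge\lambda/2$, a large constant $\tau$ gives $p_{N,i}\le p_{0,i}-\tau\lambda\sqrt\varepsilon/16$ for all $i$, and hence $y(p_N)<0$. By stationarity it suffices to bound $\mathbb P(\mathcal A)$ from below.

We do this by a change of measure. Below, constants may depend on $K,\tau,\nu_0$, but not on a new parameter $\Lambda$. Let $N_*$ be the first $t$ with $\sum_{j=1}^t|g_j|^2>\varepsilon^{-1/2}$, capped at $N$. Define $\tilde{\mathbb P}$ by giving $\xi_t$ the conditional mean $-\Lambda\sqrt\varepsilon\,z_t$ for $t\le N_*$, with unchanged covariance.

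Use Lemma 3 with $L=K+d$. For $t\le N_*$ we have $\operatorname{tr}P_{t-1}\le L$, so $\chi(p'_{t-1})\ge c$. By (6), both $\sqrt{\psi(p'_{t-1})}$ and $\sqrt{\psi(p_t)}$ are at most $C\sqrt\varepsilon$. So parts (b) and (c) of the lemma apply. They bound the conditional mean increment of $\mathcal E(Y_t,p_t)$ under $\tilde{\mathbb P}$ by
$$-c\Lambda\sqrt\varepsilon|z_t|^2-c|e_t|^2+C(\sqrt\varepsilon+\Lambda^2\varepsilon)|Y_{t-1}|^2+C/n.$$
For $\Lambda$ large and then $\varepsilon$ small, this is at most $-c\Lambda\sqrt\varepsilon|Y_{t-1}|^2+C/n$. Since $\mathcal E\ge0$ and $N/n\le C$, summing gives
$$\tilde{\mathbb E}\sum_{t\le N_*}|Y_{t-1}|^2\le\frac C{\Lambda\sqrt\varepsilon},\qquad\text{and hence}\qquad\tilde{\mathbb E}\sum_{t\le N_*}|g_t|^2\le\frac C{\Lambda\sqrt\varepsilon}+C.$$
Fix $\Lambda$ so large that Markov's inequality gives $\tilde{\mathbb P}(\mathcal A)\ge1/2$. By the chain rule for relative entropy,
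$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le Cn\Lambda^2\varepsilon\;\tilde{\mathbb E}\sum_{t\le N_*}|z_t|^2\le C\nu\Lambda.$$
The data-processing inequality gives $\tilde{\mathbb P}(\mathcal A)\log(1/\mathbb P(\mathcal A))\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2$. So $\mathbb P(\mathcal A)$ is bounded below independently of $\varepsilon$. ∎

## 10 Proof of Theorem 3

Each coordinate now runs a one-dimensional Adam, to which the previous results apply. We drop the coordinate index and put
$$Z_t=\frac{(-1)^tz_t}{\kappa A},\qquad\Theta_t=\frac{v_t/A^2-1}{\sqrt\varepsilon},\qquad k_t=1-\frac A{p_t}=1-(1+\sqrt\varepsilon\,\Theta_t)^{-1/2}.$$
Since $S_tw_t=k_tu_t$, equations (7) and the update of $v_t$ give
$$\begin{aligned}Z_{t+1}&=Z_t-\frac{2k_t}\kappa\big(Z_t+O(|e_t|+|\xi_t|)\big)+\frac{2(-1)^t\xi_t}{\kappa A},\\ \Theta_t&=(1-\varepsilon)\Theta_{t-1}+\sqrt\varepsilon\Big(\big(Z_t+O(|e_t|+|\xi_t|)\big)^2-1\Big),\\ |e_{t+1}|&\le\beta|e_t|+2|\xi_t|+C|k_t|\big(|Z_t|+|e_t|+|\xi_t|\big).\end{aligned}\tag{10}$$

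### 10.1 Part (i)

*The limiting diffusion.* By Theorem 2 and Lemma 1, $(Z_1,\Theta_0,e_1)$ is tight. Fix $\tau>0$. With probability tending to one,
$$\max_{t\le\tau/\sqrt\varepsilon}|\xi_t|\le n^{-1/2}\log(1/\varepsilon)=\nu^{-1/2}\varepsilon^{1/4}\log(1/\varepsilon).\tag{11}$$
Work on this event, with $e_1$ bounded, until $(Z,\Theta)$ leaves a fixed ball. Induction in (10) gives
$$|e_t|\le\Big(\frac{1+\beta}2\Big)^{t-1}|e_1|+o(1),\qquad k_t=\tfrac12\sqrt\varepsilon\,\Theta_{t-1}+O(\varepsilon).$$
The additive noise terms for $Z$ are independent Gaussians of variance $(1+o(1))\sqrt\varepsilon\cdot2b/\kappa$, so we may realize them as scaled Brownian increments. Up to errors of total size $o(1)$, the first two lines of (10) are then the Euler scheme with step $\sqrt\varepsilon$ for
$$dZ=-\frac{\Theta Z}\kappa\,d\tau+\sqrt{\frac{2b}\kappa}\,dB,\qquad d\Theta=(Z^2-1)\,d\tau.\tag{12}$$
This diffusion does not explode, because its generator maps $Z^2+\Theta^2/\kappa$ to $2(b-\Theta)/\kappa$. Gronwall's inequality, applied on larger and larger balls, gives convergence on bounded time intervals.

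The argument applies to all coordinates jointly, with independent Brownian motions. By stationarity, every limit law of $(Z,\Theta)\in\mathbb R^{2d}$ is invariant for the product of the diffusions (12).

*An invariant law.* The generator of (12) is
$$\frac b\kappa\big(\partial_Z^2-Z\partial_Z\big)+\Big(-\frac{(\Theta-b)Z}\kappa\,\partial_Z+(Z^2-1)\,\partial_\Theta\Big).$$
The adjoint of each part annihilates $\exp\big(-Z^2/2-(\Theta-b)^2/(2\kappa)\big)$. For a well-posed martingale problem, a probability law that annihilates the generator on $C_c^\infty$ is invariant (Ethier and Kurtz, 1986, Theorem 4.9.17). Thus
$$\mu_*=\bigotimes_i\big(N(0,1)\otimes N(b_i,\kappa)\big)$$
is invariant.

*Uniqueness.* If $V$ is the drift field, then $[\partial_Z,[\partial_Z,V]]=2\partial_\Theta$. So the parabolic Hörmander condition holds, and the transition kernel has a density that is smooth in both variables (Ichihara and Kunita, 1974). By non-explosion and Scheffé's lemma, the kernel maps bounded measurable functions to continuous ones.

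Let $\mu$ be invariant and put $\bar\mu=(\mu+\mu_*)/2$, which has full support. Apply the kernel to the indicator of a $\bar\mu$-invariant set. The result is continuous and takes values in $\{0,1\}$ on a dense set, so it is constant. Hence $\bar\mu$ is ergodic. It is therefore extremal among invariant laws, which forces $\mu=\mu_*$.

Finally, $k_t/\sqrt\varepsilon-\Theta_t/2\to0$ in probability and $a=\max_iA_{ii}/p_i$. This proves (i). ∎

### 10.2 Part (ii)

It suffices to treat $d=1$. Suppose that $\mathbb P(a>1)=\mathbb P(\Theta<0)\to0$ along a subsequence. Lemma 4 then shows that $\Theta$ is tight. As above, every limit law is invariant for (12), now with $b=0$. Its support lies in $\{\Theta\ge0\}$.

Along the line $Z=0$, this flow sends $\Theta$ to $-\infty$. Every other orbit is either a fixed point $(\pm1,0)$ or a closed level curve of $Z^2-\log Z^2+\Theta^2/\kappa$, and each such curve enters $\{\Theta<0\}$. So the support consists of fixed points, and
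$$\varrho_t:=|\Theta_{t-1}|+\big||Z_t|-1\big|+\nu^{-1/2}\longrightarrow0\quad\text{in probability}.$$

While the variables stay bounded, (10) and (11) give
$$|\varrho_{t+1}-\varrho_t|\le o(1)(\varrho_t+|e_t|),\qquad|e_{t+1}|\le\beta|e_t|+o(1)(\varrho_t+|e_t|).$$
So the inequality $|e_t|\le\varrho_t$ persists once it holds, and until then $|e_t|$ decays geometrically. Since $\varrho_t\ge n^{-1/2}$, it holds after $O(\log n)=o(\varepsilon^{-1/2})$ steps. By stationarity, $\mathbb P(|e_1|\le\varrho_1)\to1$.

Take any sequence of initial states with $|e_1|\le\varrho_1\to0$. By symmetry we may assume $Z_1\to1$. Divide (10) by $\varrho_1$ and repeat the Euler argument, noting that the bound in (11) is $o(\varrho_1)$. Along a subsequence, $(Z-1,\Theta)/\varrho_1$ converges to a solution of
$$d\zeta=-\frac\vartheta\kappa\,d\tau+\sigma_0\,dB,\qquad d\vartheta=2\zeta\,d\tau.$$
By the definition of $\varrho_1$, the numbers $\zeta(0),\vartheta(0),\sigma_0$ are not all zero.

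If $\sigma_0>0$, then $\vartheta(\tau)$ is a nondegenerate Gaussian for $\tau>0$. If $\sigma_0=0$, then $\vartheta$ is a nonzero sinusoid of period $2\pi\sqrt{\kappa/2}<5$. In both cases $\vartheta$ spends positive expected time below zero during $[0,5]$.

The sequence of initial states was arbitrary. So the expected fraction of steps $t\le5/\sqrt\varepsilon$ with $\Theta_t<0$ is bounded below uniformly over such states. By stationarity, this contradicts $\mathbb P(\Theta<0)\to0$. ∎

## 11 Proof of Corollaries 1 and 2

If $\nu\to0$, Theorem 1 gives $\mathbb P(a<1)\to1$. Otherwise $\nu$ has a subsequence with a limit in $(0,\infty]$, and Theorem 2 or Theorem 3(ii) applies to it. This proves Corollary 1.

Dividing the learning rate by $1+\omega$ changes the stability condition to $a<1+\omega$. For Corollary 2(i), apply Theorem 1 with $K=\varepsilon^{-1/2+r/4}$, for which $\nu/K^3\le\varepsilon^{r/4}$. For Corollary 2(ii), apply Theorem 3(i) with $K=\omega/\sqrt\varepsilon$. The limiting failure probability is at most
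$$d\,\Phi(-2K/\sqrt\kappa)\le d\,e^{-2K^2/\kappa}=\alpha.\qquad∎$$
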